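\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\steer}{\mathrm{steer}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
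\DeclareMathOperator{\svm}{svm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}

\title{On the Number of Augmentations Needed to Reproduce\\ an Equivariant Steerable Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many randomly transformed copies of the training data make gradient flow converge to an exactly group-invariant classifier. For every orthogonal representation of a compact group, $O(r\log^2 r)$ random group elements suffice for all data sets at once, where $r$ is at most the input dimension. A linear fully-connected network trained on these copies has the same limit as a steerable network. The order $r\log^2 r$ is optimal in the worst case, whereas exact invariance by averaging can require order $r^2$ elements, however they are chosen and weighted. The guarantee extends to deep nonlinear equivariant networks with an unconstrained linear readout, trained end to end.
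\end{abstract}

\section{Introduction}
\label{sec:intro}

There are two standard ways to give a neural network the symmetry of its task. Equivariant steerable networks \citep{cohen2017} build the symmetry into every layer, so that it holds exactly. Data augmentation leaves the model unconstrained and trains it on transformed copies of the data. A basic question in geometric deep learning is when the second approach can replace the first, and at what cost.

\citet{chen2023} answered the first half of this question for linear networks. They showed that gradient flow (GF) drives a steerable network to the invariant classifier of maximum margin. For an orthogonal action, a fully-connected network trained on the augmented data has the very same limit. Their augmented data set, however, contains the \textit{entire orbit} of every sample. This is out of reach for the permutations of a moderately large set, and impossible for rotations. In practice one trains on finitely many random transformations.

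Recent results suggest that exactness is then lost. With the squared loss, $N$ random augmentations leave a symmetry error of order $N^{-1/2}$, and exact invariance is obtained by switching to a quadrature rule on the group \citep{klinteback2026}. For estimators based on averaging, exact invariance requires the whole group once the model contains every irreducible representation \citep{tahmasebi2025,tahmasebi2026}.

In this work, we show that the implicit bias of GF in classification avoids these obstructions. The max-margin solution assigns its own weights to the augmented copies, and these weights adapt to the data. Let $r$ be the largest dimension spanned by a centered orbit. It is at most the input dimension, whatever the size of the group. We prove that $O(r\log^2 r)$ random elements of any compact group admit suitable weights for \textit{every} data set. More specifically,
\begin{itemize}
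\item a linear fully-connected network trained with these elements converges in direction to exactly the steerable classifier, even if the data are chosen after the elements (Theorem~\ref{thm:main});
\item the order $r\log^2r$ is optimal for random elements, including both logarithms. In the worst case, no choice of elements can do better than order $r\log r$, and every fixed averaging rule needs order $r^2$ (Theorem~\ref{thm:lower});
\item a deep \textit{nonlinear} equivariant network with a fully-connected linear readout, which is not an invariant model, becomes exactly invariant when trained end to end. Its limit is a Karush--Kuhn--Tucker (KKT) point of the margin problem of the steerable network (Theorem~\ref{thm:nonlinear}).
\end{itemize}

The closest earlier result is the positive quadrature theorem of \citet{neumayer2026}, which concerns one linear space of functions. In our setting it handles a single data set fixed in advance, but gives only $O(r^2\log r)$ for all data sets at once. Uniformity is what our nonlinear result needs, because learned features depend on the augmentations. Section~\ref{sec:related} gives a fuller comparison.

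\section{Related work}
\label{sec:related}

\textbf{Implicit biases.} On separable data, gradient methods with the exponential loss converge in direction to the max-margin classifier, both for linear predictors \citep{soudry2018} and for deep linear networks \citep{ji2020,yun2021}. For homogeneous nonlinear networks, the limit is a KKT point of the margin problem in parameter space \citep{lyu2020,ji2020}. \citet{lawrence2022} and \citet{chen2023} treat linear networks with equivariant layers. We use these convergence results as they stand. The link between margins and convex hulls is classical \citep{bennett2000}, and \citet{farrell2022} used the fact that full orbits are separable exactly when their centers are.

\textbf{Equivariance and data augmentation.} \citet{nordenfors2023} compare the stationary points of augmented and equivariant training, and \citet{gerken2024} show that augmented ensembles are equivariant. Their exact statements use the full group. Small random subsets give \textit{approximate} invariance and optimal statistical rates \citep{tahmasebi2025,tahmasebi2026}. The impossibility theorems in the last two papers concern averaging with weights that do not depend on the data. Theorem~\ref{thm:lower}(c) gives representations to which those theorems apply, yet on which GF is exactly invariant with $O(|G|^{1/2}\log^2|G|)$ elements.

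\textbf{Comparison to \citet{neumayer2026}.} The number of random points whose convex hull contains their expectation was studied by \citet{hayakawa2023}. \citet{neumayer2026} prove that $O(m\log m)$ nodes drawn from the Lewis density carry a positive quadrature rule for a given $m$-dimensional space. The same order appears in $L^1$ subspace embeddings \citep{talagrand1990,cohen2015}. We must treat a continuum of spaces of dimension up to $r$, one for each orbit. Their span can have dimension $r^2$, far above our number of nodes, so in general no single rule serves them all. Uniform sampling bounds are known for sparse expansions \citep{rudelson2008,dai2023}, but our functions need not be sparse; their Fourier transforms have low rank. For low-rank matrices, \citet{aubrun2009} and \citet{liu2011} obtain second-moment estimates with six logarithms. These do not control the \textit{sign} of a function, which is what we need. We prove a one-sided $L^1$ estimate, using the contraction principle of \citet{vanhandel2018} to reach the optimal order.

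\section{Background and problem setup}
\label{sec:background}

We first fix notation and recall the implicit bias of linear networks. We then reduce our question to a geometric property of the augmentation set. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change from line to line.

\subsection{Compact groups and their orbits}

Let $G$ be a compact group, finite or infinite, with Haar probability measure $\mathrm{d}g$. Let $\rho:G\to \mathrm{O}(d)$ be a continuous representation, and write $gx=\rho(g)x$. The group average
\begin{align}
\CA x=\overline{x}=\int_G gx\diff g
\end{align}
is the orthogonal projection onto the space $\R^d_G$ of invariant vectors. We assume that $U=(\R^d_G)^\perp$ is nonzero and define
\begin{align}
r=\max_{u\in U}\ \dim\spn\{gu:g\in G\},\qquad 1\le r\le d.
\end{align}
For example, if $G$ consists of all $m!$ permutations of $m$ tokens with $c$ channels each, then $r=(m-1)\min\{c,m-1\}$. A \textit{coefficient function} is a function on $G$ of the form
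\begin{align}
f_{u,v}(g)=\ip{v}{gu},\qquad u,v\in U.
\end{align}
Every coefficient function has mean zero. The set $\CC$ of all of them is generally not a linear space.

\subsection{Linear networks and their implicit bias}

Let $S=\{(x_i,y_i):i\in[n]\}\subset\R^d\times\{\pm1\}$ be a data set. A vector $\beta$ is \textit{feasible} for $S$ if $y_i\ip{x_i}{\beta}\ge1$ for all $i$. If such a vector exists, $S$ is \textit{separable}, and $\svm(S)$ denotes the feasible vector of least norm. A feasible $\beta$ equals $\svm(S)$ if and only if
\begin{align}
\label{eq:kkt}
\beta=\sum_i\alpha_iy_ix_i\quad\text{for some }\alpha_i\ge0\text{ with }\alpha_i\,(y_i\ip{x_i}{\beta}-1)=0 .
\end{align}
For a finite nonempty set $T\subset G$, the averaged and the augmented data sets are
\begin{align}
\overline S=\{(\overline x_i,y_i):i\in[n]\},\qquad S_T=\{(gx_i,y_i):i\in[n],\ g\in T\}.
\end{align}

A linear fully-connected network computes $x\mapsto\ip{x}{w_1\cdots w_L}$, where $w_l\in\R^{d_{l-1}\times d_l}$, $d_0=d$ and $d_L=1$. All networks are trained by GF on the sum of the exponential losses $\exp(-y\hat y)$ over their training set. We make the usual late-phase assumption.

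\begin{assumption}
\label{assump:loss}
The training loss is smaller than $1$ at some time.
\end{assumption}

Under this assumption, the predictor $w_1\cdots w_L$ of a network trained on $S$ converges in direction to $\svm(S)$ \citep{ji2020,yun2021}. For finite $G$, \citet[Theorem 4.1]{chen2023} show that a linear steerable network with a lifting first layer converges in direction to
\begin{align}
\beta^\infty_{\steer}=\svm(\overline S)/\|\svm(\overline S)\|,
\end{align}
the invariant classifier of maximum margin. For infinite $G$, we take as the steerable model a linear network applied to $\overline x$, whose limit is given by the same formula.

\subsection{Exact augmentation sets}

\begin{definition}
A finite set $T\subset G$ is \textbf{exact} if $\overline x\in\conv\{gx:g\in T\}$ for every $x\in\R^d$. It \textbf{supports an averaging rule} if $\sum_{g\in T}c_g\rho(g)=\CA$ for some real weights $c_g$.
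\end{definition}

The convex weights of an exact set may depend on $x$, whereas those of an averaging rule may not. Exactness is precisely the property that GF requires.

\begin{proposition}
\label{prop:exact}
Let $T\subset G$ be finite and nonempty.
\begin{enumerate}[(a)]
\item $T$ is exact if and only if no $f\in\CC$ is strictly positive on $T$.
\item If $T$ is exact, then $S_T$ is separable if and only if $\overline S$ is. In that case $\svm(S_T)=\svm(\overline S)\in\R^d_G$.
\item If $T$ is not exact and $\R^d_G\ne\{0\}$, there is a one-point data set $S$ such that $\overline S$ and $S_T$ are separable but $\svm(S_T)$ is not invariant.
\end{enumerate}
\end{proposition}

All proofs are given in the appendix.

\section{Exactness of random augmentation}
\label{sec:main}

The following theorem is our main result.

\begin{theorem}
\label{thm:main}
There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$, and let $T=\{g_1,\dots,g_N\}$ consist of independent Haar-distributed elements of $G$, where
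\begin{align}
\label{eq:N}
N\ge C\,r\left(\log^2(2r)+\log(1/\delta)\right).
\end{align}
Then, with probability at least $1-\delta$, both of the following hold.
\begin{enumerate}[(a)]
\item $T$ is exact. In fact, every $f\in\CC$ satisfies
\begin{align}
\label{eq:onesided}
\frac14\int_G|f|\diff g\ \le\ \frac1N\sum_{j=1}^N\max\{-f(g_j),0\}\ \le\ \frac34\int_G|f|\diff g .
\end{align}
\item For every data set $S$, a linear fully-connected network of any depth, trained on $S_T$ under Assumption~\ref{assump:loss}, converges in direction to $\beta^\infty_{\steer}$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:N} does not involve the size of the group, the number of samples or the margin. The limit classifies every point of every training orbit correctly. Since it equals the steerable classifier, it also inherits the margin and generalization guarantees of \citet[Theorems 6.1 and 6.3]{chen2023}.

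The difficulty is that a coefficient function can be negative on a set of measure only $1/(r+1)$, while a net of $\CC$ has size exponential in $r$. A union bound therefore needs at least order $r^2$ elements. Our proof shows that few coefficient functions can be this concentrated. The Fourier transform of a concentrated function is described, in operator norm, by a few group elements. For functions of low rank, this description determines the function in $L^2$.

\begin{remark}
A superset of an exact set is exact, so the sampling need not be uniform. If it has density at least $\kappa$ with respect to Haar measure, each draw is Haar-distributed with probability $\kappa$. The conclusions on exactness and GF then hold with $N$ larger by a factor $O(1/\kappa)$.
\end{remark}

\begin{remark}
For one data set fixed in advance, only one orbit matters. Let $\alpha_i$ be the multipliers \eqref{eq:kkt} of $\overline S$, and put $z=\sum_i\alpha_iy_ix_i$. If $\overline z=\sum_{g\in T}p_g\,gz$ with convex weights $p_g$, then the multipliers $\alpha_ip_g$ show that $\svm(S_T)=\svm(\overline S)$. This is a positive quadrature problem for one space of dimension at most $r+1$, and it is the case covered by \citet{neumayer2026}.
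\end{remark}

The implicit bias is essential. Merely fitting the augmented data can leave errors on the orbit even after exponentially many augmentations.

\begin{example}
Let $G=\{\pm1\}^r$ act on $\R\oplus\R^r$ by changing the signs of the last $r$ coordinates. Let $u=r^{-1/2}(1,\dots,1)$, and let $S$ consist of the point $x=(1,u)$ with label $+1$. The predictor $\beta=(\frac12,-u)$ misclassifies $x$. By Hoeffding's inequality, $\ip{gx}{\beta}>0$ with probability at least $1-e^{-r/8}$ over $g$. Hence, for $N\le\delta e^{r/8}$, this predictor classifies all of $S_T$ correctly with probability at least $1-\delta$.
\end{example}

\section{Optimality and the separation from averaging}
\label{sec:lower}

We now show that Theorem~\ref{thm:main} cannot be improved in general, and that no averaging rule can match it.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}[(a)]
\item If $G$ is connected, then for every representation, $N\le r$ independent Haar elements are almost surely not exact.
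\item There are finite groups and permutation representations with $r\to\infty$ for which $N\le\frac1{100}\,r\log^2r$ independent Haar elements are exact with probability tending to $0$. With probability tending to $1$, there is even a one-point data set for which $\svm(S_T)$ has margin zero on the full orbit, while $\beta^\infty_{\steer}$ has positive margin.
\item There are finite groups and permutation representations with $r\to\infty$ for which every exact set has at least $\frac12r\log_2r$ elements, and the only set supporting an averaging rule is $G$ itself, where $|G|>r^2/4$.
\end{enumerate}
\end{theorem}

Thus the worst-case number of random augmentations that reproduce the steerable classifier on all data sets is $\Theta(r\log^2r)$. The gap to averaging also appears for a familiar group.

\begin{example}
Let $G=\mathrm{SO}(3)$ rotate spherical images of bandwidth $\ell$, so that $r=(\ell+1)^2-1$. An averaging rule is a quadrature rule of degree $\ell$ on $\mathrm{SO}(3)$, and it needs $\Omega(\ell^3)$ rotations \citep[Lemma 6]{klinteback2026}. By Theorem~\ref{thm:main}, $O(\ell^2\log^2\ell)$ random rotations make the max-margin classifier exactly invariant. For large $\ell$, these are too few even to cover $\mathrm{SO}(3)$ at the resolution $1/\ell$ of the images.
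\end{example}

\section{Nonlinear networks and general losses}
\label{sec:nonlinear}

Proposition~\ref{prop:exact} applies to any fixed finite-dimensional equivariant feature map, and hence to polynomial kernel machines. Because an exact set works for all data sets at once, it also applies to features that are \textit{learned} from the augmented data.

Let $G$ act on an input space $\CX$. Let $\Phi(\cdot\,;\theta):\CX\to\R^d$ be an equivariant backbone, meaning that $\Phi(gx;\theta)=\rho(g)\Phi(x;\theta)$ for all $g$, $x$ and $\theta$. With $W=(w_1,\dots,w_L,\theta)$, we compare the networks
\begin{align}
F(x;W)=\ip{\Phi(x;\theta)}{w_1\cdots w_L},\qquad F_{\steer}(x;W)=\ip{\CA\Phi(x;\theta)}{w_1\cdots w_L}.
\end{align}
The second pools over the group and is invariant by design. The first feeds the flattened features to a fully-connected readout, as in \citet{lawrence2022}, and is not invariant for general weights.

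\begin{assumption}
\label{assump:backbone}
For each $x$, the map $\theta\mapsto\Phi(x;\theta)$ is locally Lipschitz, semialgebraic, and positively homogeneous of a fixed positive degree.
\end{assumption}

This covers bias-free ReLU networks on permutation representations and homogeneous tensor-product networks, of any depth and width. The two margin problems are
\begin{align}
\label{eq:PT}
&\min_W\tfrac12\|W\|^2\quad\text{s.t.}\quad y_iF(gx_i;W)\ge1,\ \ \forall i\in[n],\ \forall g\in T,\\
\label{eq:Psteer}
&\min_W\tfrac12\|W\|^2\quad\text{s.t.}\quad y_iF_{\steer}(x_i;W)\ge1,\ \ \forall i\in[n].
\end{align}
As in \citet{lyu2020}, GF and KKT points are defined through the Clarke subdifferential $\partial$. For constraints $q_j(W)\ge1$, a KKT point is a feasible $W$ such that $W\in\sum_j\lambda_j\partial q_j(W)$ for some $\lambda_j\ge0$ with $\lambda_j(q_j(W)-1)=0$.

\begin{theorem}
\label{thm:nonlinear}
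Let $T$ be exact for $\rho$, which holds with probability at least $1-\delta$ under \eqref{eq:N}. Then the following hold for every data set and every backbone satisfying Assumption~\ref{assump:backbone}.
\begin{enumerate}[(a)]
\item Problems \eqref{eq:PT} and \eqref{eq:Psteer} have the same KKT points, and each of them satisfies $\CA w_1=w_1$.
\item If all parameters of $F$ are trained by GF on $S_T$ under Assumption~\ref{assump:loss}, then $W(t)/\|W(t)\|$ converges to a positive multiple $W^\infty$ of a KKT point of \eqref{eq:Psteer}. Moreover,
\begin{align}
F(gx;W^\infty)=F(x;W^\infty)=F_{\steer}(x;W^\infty),\qquad\forall x\in\CX,\ \forall g\in G.
\end{align}
\end{enumerate}
\end{theorem}

In other words, GF learns the pooling over the whole group from finitely many random transformations. The number required depends only on the representation carried by the last feature layer.

Finally, exact sets are useful beyond separable classification. It suffices to train on the worst augmented copy of each sample rather than on their mean, as proposed by \citet{engstrom2019} and \citet{gong2021}.

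\begin{proposition}
\label{prop:worst}
Let $T$ be exact, $\Phi$ any equivariant backbone, $\ell_i:\R\to\R$ convex losses, $\lambda>0$, and $\Omega$ any real-valued regularizer. Define
\begin{align}
J(\beta,\theta)&=\sum_i\max_{g\in T}\ell_i\big(\ip{\Phi(gx_i;\theta)}{\beta}\big)+\lambda\|\beta\|^2+\Omega(\theta),\\
J_{\steer}(\beta,\theta)&=\sum_i\ell_i\big(\ip{\CA\Phi(x_i;\theta)}{\beta}\big)+\lambda\|\beta\|^2+\Omega(\theta).
\end{align}
Then every local minimizer of $J$ defines an exactly invariant predictor, and $J$ and $J_{\steer}$ have the same global minimizers.
\end{proposition}

\section{Conclusion and future work}

We have shown that the equivalence between steerable networks and data augmentation does not need the full group. For every compact group it holds exactly, and for all data sets, after $O(r\log^2r)$ random augmentations. This order is optimal in the worst case, and it can be almost quadratically smaller than the cost of averaging. The same augmentations make a nonlinear network with an unconstrained readout exactly invariant.

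Our statements about GF concern its limit and rely on Assumption~\ref{assump:loss}. In the nonlinear case, the two training methods share their KKT points but need not select the same one, and the backbone is assumed to be equivariant. For continuous groups, some restriction on the architecture is unavoidable. A finite ReLU network has finitely many input gradients, so if it is invariant under a connected group, these gradients are all fixed and the output depends only on $\overline x$. It remains open what happens for fully unconstrained nonlinear networks and finite groups. We also leave open whether carefully chosen exact sets of size $O(r\log r)$ always exist.

\newpage
\appendix

\section{Proofs in Section~\ref{sec:background}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
\textbf{(a)} Write $x=\overline x+u$ with $u\in U$. Then $\overline x\in\conv\{gx:g\in T\}$ if and only if $0\in\conv\{gu:g\in T\}$. By the separation theorem in $U$, this fails exactly when some $v\in U$ has $\ip{v}{gu}>0$ for all $g\in T$.

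\textbf{(b)} Each $\overline x_i$ is a convex combination of the points $gx_i$, $g\in T$. Hence every vector feasible for $S_T$ is feasible for $\overline S$. Conversely, if $\overline S$ is separable, then $\svm(\overline S)$ is invariant by \eqref{eq:kkt}. An invariant $\beta$ satisfies $\ip{gx_i}{\beta}=\ip{\overline x_i}{\beta}$, so $\svm(\overline S)$ is feasible for $S_T$. It minimizes the norm over the larger feasible set and lies in the smaller one, so it equals $\svm(S_T)$.

\textbf{(c)} Choose $u\in U$ with $0\notin\conv\{gu:g\in T\}$ and a unit vector $x_0\in\R^d_G$. Let $S=\{(x_0+u,+1)\}$. Then $x_0$ is feasible for both $\overline S$ and $S_T$. By \eqref{eq:kkt}, $\svm(S_T)=\sum_{g\in T}\alpha_g(x_0+gu)$, where the $\alpha_g\ge0$ are not all zero. Its component $\sum_g\alpha_g\,gu$ in $U$ is nonzero by the choice of $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

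We write $\|f\|_p$ for the $L^p$ norm under Haar measure, and $\|f\|_{p,\nu}$ for the norm under a measure $\nu$. The $\sigma_j$ are independent uniform signs. Every function class below is a bounded subset of a finite-dimensional space of continuous functions, so suprema may be taken over countable dense subsets. We use four known results.

\begin{enumerate}[label=(T\arabic*)]
\item \textit{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991}. If $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and the $g_j$ are independent Haar elements, then
\[
\BE\sup_{f}\Big|\frac1N\sum_{j=1}^N\psi(f(g_j))-\int\psi(f)\diff g\Big|\le4\,\BE\sup_f\Big|\frac1N\sum_{j=1}^N\sigma_jf(g_j)\Big| .
\]
\item \textit{Matrix Rademacher series} \citep[Theorem 4.1.1]{tropp2015}. Orthogonal matrices $Y_1,\dots,Y_m$ of size at most $r$ satisfy $\BE\|\sum_j\sigma_jY_j\|_{\op}\le\sqrt{2m\log(2r)}$.
\item \textit{Chaining by contraction.} There is a universal constant $a\in(0,1)$ with the following property. Let $(X_f)$ be a centered process on a finite metric space $(\CF,\mathrm{dist})$ with $\BP(|X_f-X_{f'}|\ge\tau)\le2\exp(-\tau^2/(2\,\mathrm{dist}(f,f')^2))$. Let $s_k:\CF\to[0,\infty)$. Suppose that, for every $k\ge0$, each nonempty $A\subset\CF$ can be partitioned into fewer than $2^{2^k}$ sets of diameter at most $a\diam(A)+\max_As_k$. Then
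\[
\BE\max_{f\in\CF}X_f\le C\max_{f\in\CF}\sum_{k\ge0}2^{k/2}s_k(f).
\]
This is Theorem 3.1 of \citet{vanhandel2018} with a small contraction constant, followed by the generic chaining bound \citep[Section 2.2]{talagrand2014}.
\item \textit{Concentration} \citep{bousquet2002}. Let $Z=\sup_\varphi|\frac1N\sum_j\varphi(g_j)|$, over a class of mean-zero functions bounded by $b$ in absolute value and with variance at most $v$. With probability at least $1-e^{-\tau}$,
\[
Z\le\BE Z+\sqrt{2\tau(v+2b\,\BE Z)/N}+b\tau/(3N).
\]
\end{enumerate}

\subsection{Coefficient functions}

Choose one irreducible subrepresentation of $U$ from each isomorphism class that occurs, and let $\pi$ be their direct sum. Take a vector with a nonzero component in each summand. The span of its orbit maps onto every summand, and so contains a copy of each. Hence $\dim\pi\le r$.

Isomorphic orthogonal representations are orthogonally isomorphic, by the polar decomposition of an intertwiner. So if $\pi'$ is an orthogonal representation whose irreducible constituents all occur in $U$, then
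\begin{align}
\label{eq:dominate}
\Big\|\int\pi'\diff\kappa\Big\|_{\op}\le\Big\|\int\pi\diff\kappa\Big\|_{\op}
\end{align}
for every finitely supported signed measure $\kappa$ on $G$.

Let $(L_hf)(g)=f(h^{-1}g)$. The span $\CM$ of the matrix entries of $\pi$ contains $\CC$, is invariant under all $L_h$, and has dimension $D\le r^2$. Since $L_hf_{u,v}=f_{u,hv}$, each space $E_u=\{f_{u,v}:v\in U\}$ is also invariant. Its dimension is $\dim\spn\{gu:g\in G\}\le r$.

\begin{lemma}
\label{lem:rank}
\begin{enumerate}[(a)]
\item Let $E$ be an invariant space of continuous functions with orthonormal basis $\phi_1,\dots,\phi_m$. Then $\sum_j\phi_j^2\equiv m$, and every $f\in E$ satisfies $\|f\|_\infty\le\sqrt m\|f\|_2\le m\|f\|_1$.
\item If $\Delta$ is a difference of two elements of $\CC$ and $\kappa$ is a finitely supported signed measure, then
\begin{align}
\Big|\int\Delta\diff\kappa\Big|\le\sqrt{2r}\,\|\Delta\|_2\,\Big\|\int\pi\diff\kappa\Big\|_{\op}.
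\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\in E$ represent evaluation at the identity. Each $L_g$ is orthogonal on $E$, so
\begin{align}
\label{eq:reproduce}
f(g)=\ip{L_{g^{-1}}f}{\zeta}=\ip{f}{L_g\zeta},\qquad f\in E.
\end{align}
Hence $\sum_j\phi_j(g)^2=\|\zeta\|_2^2$ for all $g$, and integration gives $\|\zeta\|_2^2=m$. Thus $\|f\|_\infty\le\sqrt m\|f\|_2$. Together with $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, this proves (a).

For (b), $\Delta$ lies in some $E=E_u+E_{u'}$, which has dimension at most $2r$. This space is an equivariant image of $U\oplus U$, so \eqref{eq:dominate} applies to $g\mapsto L_g|_E$. By \eqref{eq:reproduce}, $\int\Delta\diff\kappa=\ip{\Delta}{(\int L_g\diff\kappa(g))\zeta}$. The claim follows from $\|\zeta\|_2\le\sqrt{2r}$.
\end{proof}

We shall add a fixed auxiliary measure to the random sample, a device also used by \citet{cohen2015}.

\begin{lemma}
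\label{lem:aux}
There is a probability measure $\nu_0$, supported on at most $100r^4$ points, such that
\begin{align}
\|f\|_2\le\sqrt2\,\|f\|_{2,\nu_0}\quad\text{and}\quad\|f\|_{1,\nu_0}\le2\|f\|_1,\qquad\forall f\in\CM.
\end{align}
\end{lemma}

\begin{proof}
Let $\nu_0$ be the empirical measure of $m=100r^4$ independent Haar elements $h_j$. Let $\phi:G\to\R^D$ list an orthonormal basis of $\CM$, so that $\|\phi(g)\|^2=D$ by Lemma~\ref{lem:rank}(a). Put
\[
X=\Big\|\int\phi\phi^\top\diff\nu_0-I\Big\|_{\mathrm F},\qquad Y=\sup_{f\in\CM,\ \|f\|_1\le1}\big|\|f\|_{1,\nu_0}-\|f\|_1\big| .
\]
Independence gives $\BE X^2\le D^2/m$. Since $\|f\|_2\le\sqrt D\|f\|_1$ on $\CM$, (T1) gives
\[
\BE Y\le4\sqrt D\ \BE\Big\|\frac1m\sum_j\sigma_j\phi(h_j)\Big\|\le\frac{4D}{\sqrt m}.
\]
Hence $\BE(X+Y)\le5D/\sqrt m\le\frac12$. Any outcome with $X+Y\le\frac12$ has both properties.
\end{proof}

\subsection{The chaining estimate}

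In this subsection, $\nu\ge\nu_0$ is a finite measure supported on at most $M$ points of $G$, and
\[
\Lambda=\log(2r)\log(3M).
\]
The first lemma is an instance of Maurey's empirical method.

\begin{lemma}
\label{lem:maurey}
For each $k\ge0$, the set $\CK=\conv\{\pm\pi(g):g\in\operatorname{supp}\nu\}$ can be covered by fewer than $2^{2^k}$ operator-norm balls of radius $\eta_k=5\sqrt{2^{-k}\Lambda}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor2^k/\log_2(3M)\rfloor$. If $m=0$, then $\eta_k>5\log2>1$, and the ball centered at $0$ suffices. Otherwise $m\ge2^{k-1}/\log_2(3M)$. Each $Q\in\CK$ is the mean of a random matrix with values $\pm\pi(g)$, $g\in\operatorname{supp}\nu$. For independent copies $Y_1,\dots,Y_m$ of this matrix, symmetrization and (T2) give
\[
\BE\Big\|\frac1m\sum_jY_j-Q\Big\|_{\op}\le2\sqrt{\frac{2\log(2r)}m}\le\eta_k .
\]
So some value of the average lies within $\eta_k$ of $Q$. There are at most $(2M)^m<2^{2^k}$ possible values.
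\end{proof}

The second is a form of Stechkin's inequality for best sparse approximation.

\begin{lemma}
\label{lem:truncate}
Let $\mu_k=2^k\mu_0$ with $\mu_0>0$. Every function $f$ has decompositions $f=P_kf+R_kf$, $k\ge0$, such that
\begin{align}
\nu(P_kf\ne0)\le\mu_k\quad\text{and}\quad\sum_{k\ge0}\sqrt{\mu_k}\,\|R_kf\|_{2,\nu}\le10\,\|f\|_{1,\nu}.
\end{align}
\end{lemma}

\begin{proof}
Let $\tau_k=\min\{\tau\ge0:\nu(|f|>\tau)\le\mu_k\}$ and $P_kf=f\,\mathbf 1_{\{|f|>\tau_k\}}$. The sequence $\tau_k$ is nonincreasing and eventually zero. The support of $R_kf$ is the union over $j\ge k$ of the sets $\{\tau_{j+1}<|f|\le\tau_j\}$, and the $j$-th set has measure at most $2\mu_j$. Hence $\|R_kf\|_{2,\nu}\le\sum_{j\ge k}\tau_j\sqrt{2\mu_j}$. Summing a geometric series gives
\[
\sum_k\sqrt{\mu_k}\,\|R_kf\|_{2,\nu}\le\frac{\sqrt2}{1-2^{-1/2}}\sum_j\tau_j\mu_j\le5\int_0^\infty\sum_{j:\,\tau_j>\tau}\mu_j\diff\tau .
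\]
If $\tau_j>\tau$, then $\mu_j<\nu(|f|>\tau)$. So the last sum is at most $2\nu(|f|>\tau)$, whose integral is $2\|f\|_{1,\nu}$.
\end{proof}

The next lemma is the key step.

\begin{lemma}
\label{lem:chain}
Let $\CF\subset\CC$ satisfy $\CF=-\CF$ and $\|f\|_{1,\nu}\le B$ for all $f\in\CF$. Let $g_1,\dots,g_N$ be fixed points with $\frac1N\sum_j\delta_{g_j}\le\nu$. Then
\begin{align}
\BE_\sigma\sup_{f\in\CF}\Big|\frac1{\sqrt N}\sum_{j=1}^N\sigma_jf(g_j)\Big|\le CB\sqrt{r\Lambda}.
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\CF$ is finite, and by symmetry we may drop the absolute value. By Lemma~\ref{lem:aux}, $\|\cdot\|_{2,\nu}$ is a norm on $\CM$. By Hoeffding's inequality, the process satisfies the increment condition of (T3) for this norm. With the constant $a$ of (T3), apply Lemma~\ref{lem:truncate} to
\begin{align}
\label{eq:mu}
\mu_k=\frac{a^2\,2^k}{800\,r\Lambda},\qquad\text{so that}\qquad4\sqrt{2r\mu_k}\,\eta_k=a.
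\end{align}

Fix $k\ge0$, a nonempty $A\subset\CF$, and $f_0\in A$. Let $s=\max_{f\in A}\|R_kf\|_{2,\nu}$. For $f\in A$, the function $P_kf-P_kf_0$ has $L^2(\nu)$ norm at most $\diam(A)+2s$, and its support has measure at most $2\mu_k$. By the Cauchy--Schwarz inequality, its $L^1(\nu)$ norm is at most
\[
b=\sqrt{2\mu_k}\,\big(\diam(A)+2s\big).
\]
Therefore the matrix $Q_f=\int(P_kf-P_kf_0)\,\pi\diff\nu$ lies in $b\CK$. By Lemma~\ref{lem:maurey}, we can partition $A$ into fewer than $2^{2^k}$ sets, on each of which $\|Q_f-Q_{f'}\|_{\op}\le2b\eta_k$.

Let $f$ and $f'$ belong to the same set, and put $\Delta=f-f'$. We apply Lemma~\ref{lem:rank}(b) with $\kappa=(P_kf-P_kf')\,\nu$, for which $\int\pi\diff\kappa=Q_f-Q_{f'}$. This gives
\begin{align*}
\|\Delta\|_{2,\nu}^2&=\int\Delta\,(P_kf-P_kf')\diff\nu+\int\Delta\,(R_kf-R_kf')\diff\nu\\
&\le\sqrt{2r}\,\|\Delta\|_2\cdot2b\eta_k+2s\,\|\Delta\|_{2,\nu}.
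\end{align*}
Since $\nu\ge\nu_0$, we have $\|\Delta\|_2\le\sqrt2\|\Delta\|_{2,\nu}$. Using \eqref{eq:mu}, we obtain
\[
\|\Delta\|_{2,\nu}\le4\sqrt r\,b\,\eta_k+2s=a\big(\diam(A)+2s\big)+2s\le a\diam(A)+4s .
\]
Thus (T3) applies with $s_k(f)=4\|R_kf\|_{2,\nu}$. Finally, by \eqref{eq:mu} and Lemma~\ref{lem:truncate},
\[
\sum_k2^{k/2}s_k(f)=\frac{4\sqrt{800\,r\Lambda}}a\sum_k\sqrt{\mu_k}\,\|R_kf\|_{2,\nu}\le CB\sqrt{r\Lambda}.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We conclude with a self-bounding argument in the style of \citet{rudelson2008}. Let $\CF=\{f\in\CC:\|f\|_1=1\}$ and $f_-=\max\{-f,0\}$. Each $f\in\CF$ has mean zero, so $\int f_-\diff g=\frac12$. By Lemma~\ref{lem:rank}(a), it also satisfies $\|f\|_\infty\le r$ and $\|f\|_2^2\le r$. Define
\[
Z=\sup_{f\in\CF}\Big|\frac1N\sum_{j=1}^Nf_-(g_j)-\frac12\Big|\le r .
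\]

Condition on $g_1,\dots,g_N$, and set $\nu=\nu_0+\frac1N\sum_j\delta_{g_j}$ and $M=N+100r^4$. We have $|f|=f_-+(-f)_-$ and $\CF=-\CF$. Together with Lemma~\ref{lem:aux}, this shows that every $f\in\CF$ satisfies
\[
\|f\|_{1,\nu}\le2+(1+2Z)\le3(1+Z).
\]
Apply Lemma~\ref{lem:chain} with $B=3(1+Z)$, and take the expectation over the $g_j$. By (T1),
\[
\BE Z\le\varepsilon\,(1+\BE Z),\qquad\varepsilon=C_1\sqrt{\frac{r\log(2r)\log(3N+300r^4)}N},
\]
where $C_1$ is universal.

The quantity $\varepsilon$ decreases in $N$. At $N=Kr\log^2(2r)$ with $K\ge3$, we have $\log(3N+300r^4)\le C\log K\log(2r)$, and so $\varepsilon\le C\sqrt{(\log K)/K}$. Hence $\varepsilon\le\frac1{17}$ if the constant in \eqref{eq:N} is large enough. Since $\BE Z$ is finite, it follows that $\BE Z\le\frac1{16}$.

Now apply (T4) to the functions $f_--\frac12$, with $b=v=r$ and $\tau=\log(1/\delta)$. We may assume that the constant in \eqref{eq:N} is at least $300$. Then, with probability at least $1-\delta$,
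\[
Z\le\frac1{16}+\sqrt{\frac{3r\tau}N}+\frac{r\tau}{3N}\le\frac14 .
\]
By scaling, this is \eqref{eq:onesided}. In particular, every nonzero $f\in\CC$ takes a negative value on $T$, so $T$ is exact by Proposition~\ref{prop:exact}(a). This proves (a).

For (b), Assumption~\ref{assump:loss} implies that $S_T$ is separable and that the predictor converges in direction to $\svm(S_T)$. This vector equals $\svm(\overline S)$ by Proposition~\ref{prop:exact}(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Parts (b) and (c) use many subgroups with the same permutation representation. Such families go back to Gassmann, and large ones were used by \citet{brooks1998}. The second-moment argument in (b) follows the idea of \citet{blasiok2019}.

For $q=2^k\ge4$, let $G_q$ be the group of affine maps $(a,b):z\mapsto az+b$ of the field $\BF_q$, where $a\ne0$. We identify an additive subgroup $H\subset\BF_q$ with the corresponding group of translations. Its left cosets in $G_q$ are the sets $\{a\}\times(b+aH)$. Let $\rho_H$ be the permutation representation on these cosets. The action is transitive, so its invariant vectors are the constants and
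\begin{align}
r+1=q(q-1)/|H| .
\end{align}

\begin{lemma}
\label{lem:cosets}
Suppose that $T\subset G_q$ misses a left coset of an additive subgroup $H'$ with $|H'|=|H|$. Then $T$ is not exact for $\rho_H$. Moreover, there is a one-point data set $S$ such that $\overline S$ is separable and $\svm(S_T)$ has margin zero on the full orbit.
\end{lemma}

\begin{proof}
The character of $\rho_H$ at $g$ is $|\{h\in G_q:h^{-1}gh\in H\}|/|H|$. It vanishes unless $g$ is a translation. If $g=(1,b)$ and $h=(a,c)$, then $h^{-1}gh=(1,a^{-1}b)$. So the character equals $q(|H|-1)/|H|$ for $b\ne0$, and $q(q-1)/|H|$ for $b=0$. It depends only on $|H|$. Hence $\rho_H$ and $\rho_{H'}$ are orthogonally isomorphic, and we may assume that $H'=H$.

Let $x$ be the basis vector of the coset $H$. All coordinates of $\overline x$ are positive, while every $gx$ with $g\in T$ vanishes at the missed coset. So $T$ is not exact. For $S=\{(x,+1)\}$, the vector $\svm(S_T)$ is the sum of the basis vectors of the cosets that meet $T$. It is orthogonal to the basis vector of the missed coset, which lies on the orbit of $x$.
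\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(a)} Choose $u\in U$ whose orbit spans a space of dimension $r$. The Gram determinant of $g_1u,\dots,g_Nu$ is a real-analytic function on the connected Lie group $\rho(G)^N$. For $N\le r$ it is not identically zero, so it is almost surely nonzero. The convex hull of linearly independent vectors does not contain $\overline u=0$.

\textbf{(b)} Take $q=4^m$ and $|H|=2^m$, so that $r<8^m$. Identify $\BF_q$ additively with $\BF_2^m\times\BF_2^m$. The graph of an affine map $\varphi:\BF_2^m\to\BF_2^m$, viewed as a set of translations, is a left coset $\Gamma_\varphi$ of an additive subgroup of order $2^m$. Its Haar measure is $p=1/(r+1)\le\frac16$. The bound on $N$ gives
\[
Np\le(m\log8)^2/100\le m^2/20 .
\]
Let $X$ be the number of maps $\varphi$ with $T\cap\Gamma_\varphi=\emptyset$. By Lemma~\ref{lem:cosets}, it suffices to show that $\BP(X>0)\to1$.

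One graph is missed with probability $(1-p)^N$. Two graphs with $I$ common points are both missed with probability
\[
\big(1-2p+p\,2^{-m}I\big)^N\le(1-p)^{2N}\exp\big(2Np\,2^{-m}I\big),
\]
where we used $(1-p)^2\ge\frac12$. Averaging over all pairs gives
\[
\frac{\BE X^2}{(\BE X)^2}\le\BE\exp\big(m^22^{-m}I/10\big),
\]
where $I\le2^m$ is now the number of zeros of a uniformly random affine map.

If $I>2^{m/2}$, the linear part of this map vanishes on a subspace of dimension $j=\lceil m/2\rceil$. There are at most $4\cdot2^{j(m-j)}$ such subspaces, and each lies in the kernel with probability $2^{-jm}$. Hence $\BP(I>2^{m/2})\le4\cdot2^{-m^2/4}$, and
\[
\frac{\BE X^2}{(\BE X)^2}\le\exp\big(m^22^{-m/2}/10\big)+4\cdot2^{-m^2/4}e^{m^2/10}.
\]
The right side tends to $1$ because $(\log2)/4>1/10$. Therefore $\BP(X>0)\ge(\BE X)^2/\BE X^2\to1$.

\textbf{(c)} Take $|H|=q/2$, so that $r=2q-3$. Let $T$ be exact. By Lemma~\ref{lem:cosets}, for each $a\ne0$, the set $T_a=\{b:(a,b)\in T\}$ meets every affine hyperplane of $\BF_q\cong\BF_2^k$. A set of at most $k$ points lies in an affine hyperplane and misses the complementary one. Hence $|T_a|\ge k+1$, and
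\[
|T|\ge(q-1)(k+1)=\tfrac12(r+1)\log_2(r+3).
\]

The complex irreducible representations of $G_q$ are the $q-1$ characters that are trivial on translations, together with one representation of dimension $q-1$. The characters occur in $\rho_H$ by Frobenius reciprocity. The remaining representation occurs because the translations act nontrivially. So $\rho_H$ is injective on the group algebra, and $\sum_{g}c_g\rho_H(g)=\CA$ forces $c_g=1/|G_q|$ for every $g\in G_q$. Finally, $|G_q|=q(q-1)=(r+1)(r+3)/4$.
\end{proof}

\section{Proofs in Section~\ref{sec:nonlinear}}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
\textbf{(a)} Write $W=(w_1,\xi)$ with $\xi=(w_2,\dots,w_L,\theta)$. Let $\Phi_i=\Phi(x_i;\theta)$ and $v=w_2\cdots w_L$, with $v=1$ if $L=1$. By equivariance, the constraint functions of \eqref{eq:PT} and \eqref{eq:Psteer} are
\[
q_{i,g}(W)=y_i\ip{\rho(g)\Phi_i}{w_1v},\qquad\overline q_i(W)=y_i\ip{\CA\Phi_i}{w_1v}.
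\]
Each has the form $q(W)=\ip{w_1}{\Psi(\xi)}$ with $\Psi$ locally Lipschitz. Near a point $W=(w_1,\xi)$,
\[
q(w_1',\xi')=\ip{w_1'-w_1}{\Psi(\xi)}+q(w_1,\xi')+\ip{w_1'-w_1}{\Psi(\xi')-\Psi(\xi)}.
\]
The last term has Lipschitz constant $O(\varepsilon)$ on the $\varepsilon$-ball around $W$, so it does not contribute to $\partial q(W)$. Hence
\[
\partial q(W)=\{\Psi(\xi)\}\times\partial\big[q(w_1,\cdot)\big](\xi).
\]
Stationarity therefore splits into a condition on $w_1$ and a condition on $\xi$. For the two problems, the conditions on $w_1$ are
\begin{align}
\label{eq:statT}
w_1&=\Big(\sum_{i,g}\lambda_{i,g}\,y_i\,\rho(g)\Phi_i\Big)v^\top,\\
\label{eq:statS}
w_1&=\Big(\sum_i\lambda_i\,y_i\,\CA\Phi_i\Big)v^\top.
\end{align}

We use the following observation in both directions. If $\CA w_1=w_1$, then $q_{i,g}(w_1,\cdot)=\overline q_i(w_1,\cdot)$ as functions of $\xi$. If in addition $\lambda_i=\sum_g\lambda_{i,g}$, then feasibility, complementary slackness and stationarity in $\xi$ are equivalent for the two problems. For stationarity, this uses the convexity of the Clarke subdifferential.

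Let $W$ be a KKT point of \eqref{eq:PT}, and put $\beta=w_1v$. Feasibility gives $v\ne0$, and \eqref{eq:statT} gives
\[
\beta=\sum_{i,g}\|v\|^2\lambda_{i,g}\,y_i\,\rho(g)\Phi_i,\qquad w_1=\beta v^\top/\|v\|^2 .
\]
By \eqref{eq:kkt}, $\beta=\svm(S'_T)$ for the data set of learned features $S'=\{(\Phi_i,y_i):i\in[n]\}$. Although $S'$ depends on $T$, Proposition~\ref{prop:exact}(b) applies and shows that $\beta$ is invariant. Hence $\CA w_1=w_1$. Applying $\CA$ to \eqref{eq:statT} yields \eqref{eq:statS} with $\lambda_i=\sum_g\lambda_{i,g}$. By the observation, $W$ is a KKT point of \eqref{eq:Psteer}.

Conversely, let $W$ be a KKT point of \eqref{eq:Psteer}. Then $\CA w_1=w_1$ by \eqref{eq:statS}. Let $z=\sum_i\lambda_iy_i\Phi_i$. By exactness, there are convex weights $p_g$ with $\sum_{g\in T}p_g\rho(g)z=\CA z$. The multipliers $\lambda_{i,g}=\lambda_ip_g$ satisfy \eqref{eq:statT}. By the observation, $W$ is a KKT point of \eqref{eq:PT}.

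\textbf{(b)} Each map $W\mapsto F(gx_i;W)$ is locally Lipschitz, positively homogeneous and semialgebraic. In particular, it is definable and admits a chain rule. For such networks under Assumption~\ref{assump:loss}, the direction $W(t)/\|W(t)\|$ converges \citep[Theorem 3.1]{ji2020}, and each of its limit points is a positive multiple of a KKT point of \eqref{eq:PT} \citep[Theorem 4.4]{lyu2020}. By (a), $W^\infty$ is a positive multiple of a KKT point of \eqref{eq:Psteer}, and $\CA w_1^\infty=w_1^\infty$. The latter implies $F(\cdot\,;W^\infty)=F_{\steer}(\cdot\,;W^\infty)$, which is invariant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
By exactness, $\CA\Phi(x_i;\theta)$ is a convex combination of the vectors $\Phi(gx_i;\theta)$, $g\in T$. Since $\ell_i$ is convex, $J\ge J_{\steer}$ everywhere, with equality when $\beta$ is invariant. Therefore
\begin{align}
\label{eq:J}
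J(\beta,\theta)\ge J_{\steer}(\beta,\theta)=J_{\steer}(\CA\beta,\theta)+\lambda\|\beta-\CA\beta\|^2=J(\CA\beta,\theta)+\lambda\|\beta-\CA\beta\|^2 .
\end{align}
The function $J(\cdot,\theta)$ is convex, so at a local minimizer $(\beta,\theta)$ of $J$, the vector $\beta$ minimizes it globally. Then \eqref{eq:J} forces $\beta=\CA\beta$, and the predictor is invariant. By \eqref{eq:J}, both objectives can be minimized only at invariant $\beta$, and restricting to such $\beta$ changes neither infimum. The two objectives agree there, so they have the same global minimizers.
\end{proof}

\end{document}
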